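# An Approximation Scheme for Bayesian Optimization over Permutation Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian optimization (BO) over the orderings of $d$ objects must optimize an acquisition function over $d!$ points in every iteration. For the Mallows kernel, a standard universal kernel on permutations, this step has been left to heuristics. We give a randomized polynomial-time approximation scheme for it that is valid at every length scale. For each fixed $\epsilon$, it minimizes the posterior mean $\mu$ to within $\epsilon\|\mu\|_{\mathcal H}$. It also maximizes expected improvement to within $\epsilon(\|\mu\|_{\mathcal H}+D^{1/4})$, where $D$ is the effective dimension of the data. The scheme rests on a geometric theorem: a polynomial-size list of permutations reproduces, up to factors $1\pm\epsilon$, the distances from *every* permutation to any given set of points. We deduce a polynomial-time BO algorithm with a regret guarantee for the Mallows kernel. We also prove that expected improvement is NP-hard to approximate to a fixed absolute error, even when $\mu\equiv0$, so the dependence on $D$ cannot be removed.

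## 1 Introduction

Circuit placement, floor planning and scheduling all ask for a good ordering of $d$ objects, and judging one ordering may require a long simulation. Bayesian optimization (BO) replaces most of these simulations by computations on a Gaussian process (GP) surrogate. This helps only if the surrogate itself can be optimized.

Deshwal et al. (2022) identified the tension between a rich surrogate and a tractable search as the main obstacle on permutation spaces. They proposed one algorithm for each side. BOPS-T uses the linear Kendall kernel and a semidefinite relaxation, and it has a regret bound when the search is exact. BOPS-H uses the universal Mallows kernel, expected improvement (EI) and local search. It was clearly better in their experiments, but it has no guarantee.

We show that the richer model can be optimized with the same kind of guarantee that is known for the linear one. There are two difficulties. First, approximation schemes for dense ordering problems misplace $\epsilon d^2$ pairs. This changes a Mallows kernel with parameter $l$ by a factor $e^{\epsilon ld^2}$, which is useless once $l\gg d^{-2}$. Second, a posterior mean is a signed combination of kernels whose coefficients may be huge and nearly cancel. Approximating each kernel value is therefore not enough.

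**Contributions.**

- We give an approximation scheme for acquisition optimization under the Mallows kernel. Its running time does not depend on the length scale or the noise level (Theorem 1).
- We construct polynomial-size candidate sets that preserve, from above and below, the distances from every permutation to arbitrary real anchor points (Theorem 2).
- We obtain simple regret $\epsilon+5\sqrt{\gamma_n/n}$ on the unit ball of the Mallows function space in time polynomial in $d$ and $n$, where $\gamma_n$ is the maximum information gain (Corollary 7).
- We prove that three natural strengthenings of Theorem 1 are NP-hard (Theorem 8).

These are complexity results. The degree of the polynomial is $2^{\mathrm{poly}(1/\epsilon)}$, and we make no claim of practical speed.

## 2 Problem Formulation

We want to minimize a black-box function $f:\mathcal S_d\to\mathbb R$, where $d\ge2$ and $\pi(i)$ is the position of object $i$. Put $N=\binom d2$ and define $x(\pi)\in\{0,1\}^N$ by $x_{ij}(\pi)=1[\pi(i)>\pi(j)]$ for $i<j$. The number of discordant pairs and the Mallows kernel are
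$$n_d(\pi,\pi')=\|x(\pi)-x(\pi')\|^2,\qquad k(\pi,\pi')=e^{-l\,n_d(\pi,\pi')},\quad l>0 .$$

Suppose we have observations $\mathbf y$ at $\pi_1,\dots,\pi_T$ with noise variance $\sigma_0^2\ge0$. If $\sigma_0=0$, the points are distinct. Let $K$ be the kernel matrix, $A=(K+\sigma_0^2I)^{-1}$ and $\mathbf k_\pi=(k(\pi,\pi_t))_t$. The posterior mean and variance are
$$\mu(\pi)=\mathbf k_\pi^\top A\mathbf y,\qquad \sigma^2(\pi)=1-\mathbf k_\pi^\top A\mathbf k_\pi .$$
The norm of $\mu$ in the reproducing kernel Hilbert space (RKHS) satisfies $\|\mu\|_{\mathcal H}^2=\mathbf y^\top AKA\mathbf y$. The effective dimension is $D=\operatorname{tr}(KA)$. For an incumbent value $y^*$ and a standard normal $Z$,
$$\mathrm{EI}(\pi)=\mathbb E\,(y^*-\mu(\pi)-\sigma(\pi)Z)_+ .$$
This function is 1-Lipschitz in each of $\mu$ and $\sigma$.

We use real arithmetic, with exponentials and symmetric eigendecompositions. The degree of a "polynomial" may depend on the accuracy parameter. To *guess* a quantity means to choose it at random from its possible values, and we account for the probability of being right.

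## 3 Related Work

**BO on permutations.** The Kendall and Mallows kernels were studied by Jiao and Vert (2015), and Mania et al. (2018) proved that the latter is universal. Deshwal et al. (2022) and Oh et al. (2022) give regret bounds on permutation spaces, without polynomial-time guarantees for the inner search. General work on acquisition optimization uses gradient and greedy methods (Wilson et al. 2018) or mixed-integer programming (Xie et al. 2024). We know of no earlier polynomial-time guarantee for Mallows posteriors at general length scales.

**Approximation of ordering problems.** Linear functions of $x(\pi)$, and hence Kendall posterior means, have additive approximation schemes (Arora, Frieze and Kaplan 2002; Frieze and Kannan 1999). The closest predecessor of Theorem 2 is the scheme of Kenyon-Mathieu and Schudy (2007), which minimizes the distance to *one* weighted tournament. Objectives that increase with several distances, such as the maximum studied by Alvin and Chakraborty (2023), need only upper bounds on those distances. Theorem 2 covers them, but a GP posterior needs two-sided control.

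**Techniques.** Like Kenyon-Mathieu and Schudy, we start from a constant-factor solution and split it into intervals. We use random shifts as in Arora (1998) and exhaustive sampling as in Arora, Karger and Karpinski (1999). Guessing followed by LP rounding appears in the closest string algorithm of Li, Ma and Wang (2002). Lemma 3 adapts an idea of Bakshi et al. (2024), who maintain a cover of good product states through partial traces. We run it over length scales, using a low-dimensional reduction in the spirit of Fernandez de la Vega et al. (2005).

## 4 The BOPS-C Algorithm

**Surrogate model.** We keep the Mallows GP and view its kernel as a Gaussian kernel on all of $\mathbb R^N$. For $\lambda\ge0$, let
$$\Phi_\lambda(x)=e^{-\lambda\|x\|^2}\bigoplus_{j\ge0}\frac{(2\lambda)^{j/2}}{\sqrt{j!}}\,x^{\otimes j},\qquad\text{so that}\qquad \langle\Phi_\lambda(x),\Phi_\lambda(x')\rangle=e^{-\lambda\|x-x'\|^2}.$$
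A function $\psi(x)=\sum_t\alpha_te^{-l\|x-x_t\|^2}$ has RKHS norm $\|\psi\|=\|\sum_t\alpha_t\Phi_l(x_t)\|$.

**Acquisition function and optimizer.** We replace local search by a scan of a **C**andidate set. An *anchor* is any point $c\in\mathbb R^N$. We say that $\hat\pi$ *$\epsilon$-matches* $\pi$ on a set of anchors if every anchor $c$ satisfies
$$\big|\,\|x(\hat\pi)-c\|^2-\|x(\pi)-c\|^2\big|\le\epsilon\,\|x(\pi)-c\|^2 .$$

**Algorithm 1: acquisition step of BOPS-C**

1. Compute anchors whose distances approximately determine $\mu$ and $\sigma^2$ (Lemma 3).
2. Compute a set $\mathcal C\subseteq\mathcal S_d$ that contains a match for every permutation (Theorem 2).
3. Return the member of $\mathcal C$ with the best acquisition value.

## 5 Theoretical Analysis for BOPS-C

**Theorem 1.** *Fix $\epsilon\in(0,1)$. For any $l>0$, $\sigma_0\ge0$ and data, a set $\mathcal C\subseteq\mathcal S_d$ can be computed in time $(dT)^{O_\epsilon(1)}$ so that the following holds with probability at least $0.99$. Every $\pi\in\mathcal S_d$ has a $\hat\pi\in\mathcal C$ with*
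$$|\mu(\hat\pi)-\mu(\pi)|\le\epsilon\|\mu\|_{\mathcal H},\qquad|\sigma(\hat\pi)-\sigma(\pi)|\le\epsilon D^{1/4}.$$
*In particular,*
$$\min_{\mathcal C}\mu\le\min_{\mathcal S_d}\mu+\epsilon\|\mu\|_{\mathcal H},\qquad \max_{\mathcal C}\mathrm{EI}\ge\max_{\mathcal S_d}\mathrm{EI}-\epsilon\big(\|\mu\|_{\mathcal H}+D^{1/4}\big).$$

The same set serves every acquisition function that is Lipschitz in $(\mu,\sigma)$, including confidence bounds. The theorem follows from the next two statements.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Given anchors $c_1,\dots,c_n\in\mathbb R^N$, a set $\mathcal C\subseteq\mathcal S_d$ can be computed in time $(dn)^{O_\epsilon(1)}$ so that, with probability at least $0.99$, every permutation is $\epsilon$-matched by a member of $\mathcal C$.*

**Lemma 3.** *For each $\epsilon\in(0,1)$ there is $\epsilon'\ge(\epsilon/2)^{O(1)}$ with the following property. Given $l>0$ and $\psi(x)=\sum_t\alpha_te^{-l\|x-x_t\|^2}$ with $x_t\in\mathbb R^N$, one can compute $d^{O_\epsilon(1)}$ anchors in polynomial time such that*
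$$|\psi(x(\hat\pi))-\psi(x(\pi))|\le\epsilon\|\psi\|$$
*whenever $\hat\pi$ $\epsilon'$-matches $\pi$.*

**Proof of Theorem 1.** Write $x_t=x(\pi_t)$. Apply Lemma 3 to $\mu$. The function $1-\sigma^2$ extends to $\mathbb R^N$ as
$$\sum_{s,t}A_{st}\,e^{-l\|x_s-x_t\|^2/2}\,e^{-2l\|x-(x_s+x_t)/2\|^2}=\Big\langle\Phi_l(x)^{\otimes2},\ \sum_{s,t}A_{st}\Phi_l(x_s)\otimes\Phi_l(x_t)\Big\rangle .$$
Since $\Phi_l^{\otimes 2}$ is a feature map for the parameter $2l$, this function has norm at most $\sqrt{\operatorname{tr}(AKAK)}\le\sqrt D$. Apply Lemma 3 to it with parameter $2l$ and accuracy $\epsilon^2$.

Now apply Theorem 2 to the union of the two anchor sets, with the smaller of the two values of $\epsilon'$. Finally, use $|a-b|^2\le|a^2-b^2|$ for $a,b\ge0$. ∎

### 5.1 Finding the anchors

**Proof of Lemma 3.** Assume $\|\psi\|=1$. For $0<\lambda\le l$, define the vector-valued function
$$g_\lambda(x)=\sum_t\alpha_te^{-\lambda\|x-x_t\|^2}\Phi_{l-\lambda}(x_t).$$
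Then $\psi(x)=\langle g_\lambda(x),\Phi_{l-\lambda}(x)\rangle$, so $|\psi(x)|\le\|g_\lambda(x)\|$. Put $R_0=\sqrt{2\ln(4/\epsilon)}$ and $R=2(R_0+1)$.

*Local structure.* Fix $\lambda$ and a center $c$. Use the coordinates $u=\sqrt{2\lambda}(x-c)$ and $u_t=\sqrt{2\lambda}(x_t-c)$. Then $g_\lambda(x)=e^{-\|u\|^2/2}h(u)$, where
$$h(u)=\sum_{j\ge0}\frac{\Theta_j[u^{\otimes j}]}{\sqrt{j!}},\qquad \Theta_j=\sum_t\alpha_te^{-\|u_t\|^2/2}\frac{u_t^{\otimes j}}{\sqrt{j!}}\otimes\Phi_{l-\lambda}(x_t),$$
and brackets denote contraction. We have $\sum_j\|\Theta_j\|^2=\|\psi\|^2=1$. By Cauchy–Schwarz, $\|h(u)\|\le e^{\|u\|^2/2}$.

Define $\Gamma\succeq0$ by $v^\top\Gamma v=\sum_{j\ge1}\|\Theta_j[v]\|^2$, contracting one factor only. Its trace is at most 1. It can be computed from the formula
$$\Gamma=\sum_{s,t}\alpha_s\alpha_te^{-l\|x_s-x_t\|^2}\,\frac{1-e^{-\langle u_s,u_t\rangle}}{\langle u_s,u_t\rangle}\,u_su_t^\top ,$$
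where the fraction is 1 when $\langle u_s,u_t\rangle=0$.

Let $C=\sum_{j\ge1}j(2R)^{j-1}/\sqrt{j!}=e^{O(R^2)}$ and $\rho=\epsilon/(16RC)$. Let $V$ be spanned by the eigenvectors of $\Gamma$ with eigenvalue above $\rho^2$, so $\dim V\le\rho^{-2}$. For $\|u\|,\|u'\|\le2R$, telescoping $u^{\otimes j}-u'^{\otimes j}$ gives
$$\|h(u)-h(u')\|\le C\|\Gamma^{1/2}(u-u')\|\le C\|P_V(u-u')\|+\epsilon/4. \tag{5.1}$$

*Covering the large values.* Call $x\in\{0,1\}^N$ *high* if $|\psi(x)|>\epsilon/2$. We maintain a list of centers such that every high point has $\|u\|\le R$ for some center. At $\lambda=\min(l,d^{-2})$, the list $\{0\}$ works.

Suppose $x$ is high and $\|u\|\le R$. Put $v=P_Vu$. By (5.1),
$$\epsilon/2<\|g_\lambda(x)\|\le e^{-\|u\|^2/2}\|h(v)\|+\epsilon/4\le e^{-\|u-v\|^2/2}+\epsilon/4 .$$
Hence $\|u-v\|\le R_0$. Replace each center by a 1-net, in its $u$-coordinates, of the radius-$R$ ball of its space $V$. Every high point is now within $R/2$ of a center in these coordinates. We may therefore multiply $\lambda$ by any factor up to 4.

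Repeat until $\lambda=\min(l,8R^2)$. This takes $O(\log(dR))$ steps, and each step multiplies the list size by $O_\epsilon(1)$. The anchors are the final centers $c$, together with the points $c+e/\sqrt{2\lambda}$ for $e$ in an orthonormal basis of the space $V$ of $c$.

*Matching.* Let $x$ and $x'$ encode $\pi$ and an $\epsilon'$-match of $\pi$, with $\epsilon'\le1/2$. If neither is high, we are done. Otherwise, for some center, one of $\|u\|,\|u'\|$ is at most $R$ and the other is at most $2R$.

If $\lambda=8R^2$, then $\|x-x'\|\le3/4$, so $x=x'$. If $\lambda=l$, then $g_\lambda=\psi$ and $|\|u\|^2-\|u'\|^2|\le4R^2\epsilon'$. The identity $2\langle u,e\rangle=\|u\|^2+1-\|u-e\|^2$ gives $\|P_V(u-u')\|\le(2R+1)^2\epsilon'/\rho$. By (5.1),
$$|\psi(x)-\psi(x')|\le2R^2e^{2R^2}\epsilon'+C(2R+1)^2\epsilon'/\rho+\epsilon/4 .$$
This is at most $\epsilon$ for some $\epsilon'\ge(\epsilon/2)^{O(1)}$. ∎

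### 5.2 Reduction to a local problem

**Proposition 4.** *Fix $\delta=1/J$ for an integer $J\ge2$. Suppose we are given an integer $1\le r\le N$ and vectors $w_1,\dots,w_n\in[-1,1]^N$ with $\|w_t\|_1\le r/\delta$. Let $w_0$ be the all-ones vector. There is a polynomial-time sampler with the following property. For each $\pi$ with $r$ inversions, with probability at least $(dn)^{-O_\delta(1)}$, its output $\hat\pi$ satisfies*
$$|\langle w_t,x(\hat\pi)-x(\pi)\rangle|\le208\,\delta r\qquad(0\le t\le n).$$

**Proof of Theorem 2.** It suffices to match each fixed $\pi$ with inverse-polynomial probability. Polynomially many repetitions and a union bound over the $d!$ permutations then give the theorem.

Write $x=x(\pi)$ and $\Delta_t=\|x-c_t\|^2$. Guess the anchor nearest to $x$, and round it to a nearest point $\bar c\in\{0,1\}^N$. Then $\|x-\bar c\|_1\le4\min_t\Delta_t$.

View $\bar c$ as a tournament and order its vertices by their number of wins. The resulting permutation $\pi_0$ disagrees with $\bar c$ on at most five times the minimum possible number of pairs (Coppersmith, Fleischer and Rudra 2010). Therefore
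$$r:=n_d(\pi,\pi_0)\le24\min_t\Delta_t .$$
Guess $r$, and output $\pi_0$ if $r=0$. Otherwise, rename the objects so that $\pi_0$ is the identity. This acts on $\mathbb R^N$ as an isometry, and now $\|x\|^2=r$.

Take $\theta$ to be a small multiple of $\epsilon$ with $1/\theta$ an integer, and put $\delta=\theta^4\le1/208$. If $\|c_t\|>\sqrt r/\theta$, let $w_t=0$. Otherwise, form $w_t$ by keeping the entries of $c_t$ with absolute value in $[\theta,\theta^{-3}]$ and multiplying them by $\theta^3$. There are at most $r/\delta$ such entries, so Proposition 4 applies.

Suppose the sampler succeeds, and write $\hat x=x(\hat\pi)$. Then $\|\hat x-x\|_1\le3r$, and
$$\|\hat x-c_t\|^2-\Delta_t=\langle w_0,\hat x-x\rangle-2\langle c_t,\hat x-x\rangle .$$
The first term is $O(\delta r)$. For the second there are two cases.

- If $\|c_t\|>\sqrt r/\theta$, then $\Delta_t\ge\|c_t\|^2/4$. So $|\langle c_t,\hat x-x\rangle|\le\sqrt{3r}\,\|c_t\|\le7\theta\Delta_t$.
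- Otherwise, the entries above $\theta^{-3}$ have total absolute value at most $\theta r$. Those below $\theta$ contribute at most $3\theta r$, and the rest contribute at most $208\theta r$.

In both cases the error is $O(\theta)\Delta_t$. ∎

Sections 5.3–5.5 prove Proposition 4.

### 5.3 Decomposing a permutation into atoms

Let $M=2^{2J^2}$. The construction has three integer parameters.

- The parameter $0\le j_1<2J^2$ sets the lengths $L_h=2^{j_1}M^{h-1}$. The level $h$ runs from 0 to the first index $\bar h$ with $L_{\bar h}\ge d/\delta$.
- The parameter $0\le j_2<L_{\bar h}$ sets the *cells* of level $h$, which are the intervals $j_2+L_h[m,m+1)$ for $m\in\mathbb Z$.
- The parameter $1\le j_3\le J$ sets $\kappa=M^{-j_3}$, $\eta=\kappa/(2M)$ and $W=\delta r/\eta$.

A *block* $B$ is a cell of length $L_B\ge2$ that meets $[d]$. It contains $L_B$ integers, and those outside $[d]$ are dummies. It has $M$ child cells. A pair of objects *belongs* to $B$ if the two objects lie in different children of $B$. Each pair belongs to at most one block.

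An *assignment* $z$ of a level-$h$ block $B$ gives each of its integers a label in $\{0,\dots,M\}$. Label 0 leaves $i$ at position $i$. Label $j\ge1$ *moves* $i$ to position $p-h\iota$, where $p$ is the left endpoint of the $j$th child and $\iota>0$ is infinitesimal. Let $X(z)\in\{0,1\}^N$ indicate the pairs that belong to $B$ and whose positions are strictly inverted. Define
$$\mathrm{cost}(z)=(L_B/M)\cdot\#\{i:z_i\ne0\}.$$

There are two kinds of *atoms*, each with a weight $\omega$ and a set of *options*.

- A block $B$ has weight $L_B^2$. Its options are all its assignments.
- A *single* $(B,i)$, with $i\in B\cap[d]$, has weight $L_B$. Its options are the assignments of $B$ that move only $i$.

A *selection* $S$ is a set of atoms with one option for each. We define $X(S)$, $\mathrm{cost}(S)$ and $\omega(S)$ by summation. Let $n_B$ count the selected singles of $B$, and put
$$\chi(S)=\sum_B\big(n_B(n_B-1)+L_Bn_B\,1[B\in S]\big).$$

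**Lemma 5.**

*(a) Any selection $S$ can be converted in polynomial time into a permutation $\hat\pi$ with $\|x(\hat\pi)-X(S)\|_1\le\mathrm{cost}(S)+\chi(S)$.*

*(b) If $\pi$ has $r$ inversions, then for some $j_1,j_2,j_3$ there is a selection $S^*$ with*
$$\|x(\pi)-X(S^*)\|_1\le36\delta r,\quad\mathrm{cost}(S^*)\le2\delta r,\quad\omega(S^*)\le W,\quad n_B\le2\eta L_B\ \text{ for all }B.$$

**Proof.** First suppose that each block has one assignment $z_B$. Give each object the position prescribed by the highest block in which it moves, and leave it in place if there is none. Sort these positions, breaking ties by index. We claim that the resulting permutation $\hat\pi$ satisfies
$$\Big\|x(\hat\pi)-\sum_BX(z_B)\Big\|_1\le\sum_B\mathrm{cost}(z_B). \tag{5.2}$$

A pair that lies in different top-level cells is inverted in neither vector. Any other pair belongs to some block $B$. Moves below $B$ keep an object strictly between the two level-$h$ positions at the ends of its child cell, where $h$ is the level of $B$. So the two vectors agree on the pair unless one of its objects moves in a block $B'$ that strictly contains $B$. In that case both objects lie in one child of $B'$. Each move in $B'$ thus accounts for at most $L_{B'}/M$ pairs, which proves (5.2).

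(a) If $B\in S$, use its option and discard its singles. This changes $X$ by at most $L_Bn_B$. Otherwise, merge the singles of $B$ into one assignment. This affects only pairs of two moved objects, each by at most 2. The cost does not increase, and (5.2) applies.

(b) Let $s_i=|\pi(i)-i|$. Then $\sum_is_i\le2r$ (Diaconis and Graham 1977). Choose $j_1,j_2,j_3$ uniformly at random.

For an object with $s_i>0$, let $h$ be the first level with $L_h\ge s_i/\delta$. Suppose that $L_{h-1}\le\delta s_i$ and that $i$ and $\pi(i)$ lie in the same level-$h$ cell. In that case, move $i$ in this block to the child containing $\pi(i)$.

The interval $(\delta s_i,s_i/\delta)$ contains at most $2J$ powers of two, so the first condition fails with probability at most $\delta$. The second fails with probability $s_i/L_h\le\delta$.

Next, cancel all moves in any block whose fraction of moved integers lies in $(\kappa/M,\kappa]$. The $J$ possible ranges are disjoint, so each move is cancelled with probability at most $\delta$. We can therefore fix parameters for which the unmoved objects have $\sum s_i\le6\delta r$.

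Object $i$ is now within $e_i$ of $\pi(i)$, where $e_i=\delta s_i$ if it moved and $e_i=s_i$ otherwise. Thus $\sum_ie_i\le8\delta r$. If sorting orders $i$ and $j$ differently from $\pi$, then $|\pi(i)-\pi(j)|\le2\max(e_i,e_j)$. There are at most $4\sum_ie_i\le32\delta r$ such pairs. The total cost is at most $\sum_i\delta s_i\le2\delta r$, so (5.2) gives $\|x(\pi)-\sum_BX(z_B)\|_1\le34\delta r$.

Select as a whole every block whose moved fraction exceeds $\kappa$. Split the other assignments into singles. In those blocks $n_B\le\kappa L_B/M=2\eta L_B$, so splitting adds an error of at most $\sum_Bn_B^2\le2\kappa\delta r$. Each selected atom has weight at most $M/\kappa$ times its cost. Hence $\omega(S^*)\le W$. ∎

### 5.4 Approximating whole blocks

The *profile* of an option $z$ is
$$q(z)=\big(\mathrm{cost}(z),\langle w_0,X(z)\rangle,\dots,\langle w_n,X(z)\rangle\big).$$
Its entries are bounded in absolute value by the weight of its atom. Let $\Lambda=\ln(40(n+2))$.

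**Lemma 6.** *Given $m$ blocks of total weight $\Omega=\sum_BL_B^2$, there is a polynomial-time sampler with the following property. For any fixed assignments $z_B$, with probability at least $e^{-O_\delta(m+\Lambda)}$, its output satisfies*
$$\Big\|\sum_Bq(\hat z_B)-\sum_Bq(z_B)\Big\|_\infty\le\eta\Omega .$$

**Proof.** Encode the assignments as a 0/1 vector $z$ indexed by block, integer and label. Each of the $n+2$ profile entries has the form $z^\top Gz$, where $G$ is symmetric and block diagonal with entries in $[-1,1]$. For the cost, the entry at labels $j,j'$ is $(1[j\ne0]+1[j'\ne0])/(2M)$. We have
$$|\hat z^\top G\hat z-z^\top Gz|=|(\hat z+z)^\top G(\hat z-z)|\le2\|G(\hat z-z)\|_1 .$$
So it suffices to make the last norm at most $\eta\Omega/2$ for every $G$.

Put $H=(18(M+1)/\eta)^2$ and $\nu_B=\lceil H(1+\Lambda L_B^2/\Omega)\rceil$. Consider a random vector $Z$ with independent parts for the different blocks. Suppose each part is either deterministic or a sum of $\nu\ge\nu_B$ independent vectors with entries bounded by $L_B/\nu$. Bounding the variance of each entry gives
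$$\mathbb E\|Z-\mathbb EZ\|_1\le(M+1)\Omega/\sqrt H .$$
Changing one summand changes this norm by at most $2(M+1)L_B^2/\nu$. The squares of these bounds sum to at most $4(M+1)^2\Omega^2/(H\Lambda)$. McDiarmid's inequality yields
$$\Pr\big[\|Z-\mathbb EZ\|_1>\eta\Omega/6\big]\le e^{-\Lambda}. \tag{5.3}$$

If $L_B\le\nu_B$, guess all labels of $B$ and set $\tilde z_B=z_B$. Otherwise, sample $\nu_B$ integers of $B$ with replacement and guess their labels. Let $\tilde z_B$ be $L_B/\nu_B$ times the sum of their indicator vectors. At most $(H+1)m+H\Lambda$ labels are guessed in total.

Condition on correct guesses. Then $\mathbb E\tilde z=z$. By (5.3), with probability at least $39/40$ we have $\|G(\tilde z-z)\|_1\le\eta\Omega/6$ for all $G$.

Use linear programming to find a fractional assignment $p$ that agrees with the fully guessed blocks and has $\|G(p-\tilde z)\|_1\le\eta\Omega/6$ for all $G$. The program is feasible because $z$ is a solution. Draw the labels of $\hat z$ independently from $p$. Now (5.3) applies to $G\hat z$ with $\nu=L_B$, and the triangle inequality completes the proof. ∎

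### 5.5 Selecting the atoms

Independent rounding of a fractional selection can fail when heavy atoms have large probabilities. We show that whenever this obstruction occurs, a fixed fraction of the weight budget $W$ can be identified at polynomial cost.

**Proof of Proposition 4.** Guess $j_1,j_2,j_3$, and let $S^*$ be the selection from Lemma 5(b). Run Lemma 6 polynomially many times on each block separately, to obtain a list of options for it. With probability at least $1/2$, every block in $S^*$ has a listed option whose profile is within $\eta L_B^2$ of its true profile. For singles, list all $M$ options.

*Step 1: a target profile.* Start from $v=0$. While some $t\ge1$ has $|\langle w_t,x(\pi)-v\rangle|>\delta r$, add $\pm\delta^2w_t$ to $v$, using the sign of this inner product. Since $\|w_t\|^2\le r/\delta$, each step lowers $\|x(\pi)-v\|^2$ by at least $\delta^3r$. This perceptron process stops within $\delta^{-3}$ steps, so we can guess its result.

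Put $b=(0,r,\langle w_1,v\rangle,\dots,\langle w_n,v\rangle)$. Then $\|q(S^*)-b\|_\infty\le37\delta r$.

*Step 2: a linear program.* To *fix* a set $F$ of atoms, we first guess $F\cap S^*$. We then guess the options of its singles, and apply Lemma 6 jointly to its blocks. On success, the profile error is at most $\eta\,\omega(F\cap S^*)$. Atoms that have not been fixed are *free*.

Begin by fixing all atoms of weight above $\eta^2W$. At most $\eta^{-2}$ of them lie in $S^*$, so this succeeds with inverse-polynomial probability.

Introduce a variable $p_{a,z}\ge0$ for each atom $a$ and listed option $z$, with $p_a=\sum_zp_{a,z}\le1$. A fixed atom instead has value 1 on its chosen option if it lies in $S^*$, and has $p_a=0$ otherwise. Impose the constraints
$$\Big\|\sum_{a,z}p_{a,z}q(z)-b\Big\|_\infty\le38\delta r,\qquad\sum_a\omega_ap_a\le W,\qquad\sum_ip_{(B,i)}\le2\eta L_B\ \text{ for all }B.$$
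Since $\eta W=\delta r$, the selection $S^*$ with its approximate options gives a feasible integral point $p^*$. Put
$$\beta=\frac{\Lambda}{\delta r},\qquad\tau_a=\frac{\eta}{e^{\beta\omega_a}-1},\qquad\mathcal E(p)=\sum_{a\text{ free}}\omega_a(p_a-\tau_a)_+ .$$
Let $p$ minimize $\mathcal E$ over the feasible set.

*Step 3: the case $\mathcal E(p)>\delta r$.* Let $F$ be the set of free atoms with $p_a\ge\tau_a$. The derivative of $\mathcal E$ at $p$ in the direction $p^*-p$ is nonnegative. It is also at most $\omega(F\cap S^*)-\mathcal E(p)$. Therefore
$$\omega(F\cap S^*)>\eta W. \tag{5.4}$$

Each $a\in F$ has $\tau_a\le1$, and so $\beta\omega_a\ge\ln(1+\eta)\ge\eta/2$. Hence both $|F\cap S^*|$ and $\sum_{a\in F}p_a$ are at most $2\beta W/\eta=2\Lambda/\eta^2$.

Guess $F\cap S^*$ by including each $a\in F$ independently with probability $e^{-\beta\omega_a}/2$. This probability is at most $p_a/(2\eta)$. Since $1-u\ge e^{-2u}$ on $[0,1/2]$, the guess is right with probability at least
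$$2^{-2\Lambda/\eta^2}\,e^{-\beta W}\,e^{-2\Lambda/\eta^3}=e^{-O_\delta(\Lambda)}.$$
Because $|F\cap S^*|=O_\delta(\Lambda)$, the options are also obtained with probability $e^{-O_\delta(\Lambda)}$.

Fix $F$ in this way and solve the program again. By (5.4), this happens at most $1/\eta$ times. If wrong guesses cause infeasibility or further rounds, the sampler outputs an arbitrary permutation.

*Step 4: the case $\mathcal E(p)\le\delta r$.* Scale down the variables of each free atom so that $p_a\le\tau_a$. This changes the profile by at most $\delta r$. Form $S$ by choosing, independently for each atom $a$, option $z$ with probability $p_{a,z}$. Then $\|\mathbb Eq(S)-b\|_\infty\le39\delta r$.

Fix $t\ge1$. Let $Y_a$ be the contribution of a free atom to $\langle w_t,X(S)\rangle$, and let $m_a\le\omega_a$ be its largest possible absolute value. Each pair is affected by at most three atoms, so $\sum_am_a\le3r/\delta\le W$. The inequality $e^u-1-u\le|u|(e^{|u|}-1)$ gives
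$$\sum_a\ln\mathbb Ee^{\pm\beta(Y_a-\mathbb EY_a)}\le\sum_ap_a\,\beta m_a\,(e^{\beta\omega_a}-1)\le\eta\beta W=\Lambda .$$
So a deviation above $2\delta r$ has probability at most $2e^{-\Lambda}$. Summed over $t\ge1$, this is at most $1/20$.

For $t=0$, the variance is at most $\sum_{a\text{ free}}p_a\omega_a^2\le\eta^2W^2=(\delta r)^2$. So a deviation above $4\delta r$ has probability at most $1/16$.

Finally, $\mathbb E\,\mathrm{cost}(S)\le39\delta r$. Independence and the last two constraints give $\mathbb E\chi(S)\le2\eta W=2\delta r$. By Markov's inequality, $\mathrm{cost}(S)+\chi(S)\le164\delta r$ with probability at least $3/4$.

All these bounds hold together with probability above $1/2$. Lemma 5(a) then produces $\hat\pi$ with error at most $(164+4+39+1)\delta r=208\delta r$. The product of all the success probabilities is $(dn)^{-O_\delta(1)}$. ∎

We may round the entries of $w_t$ toward zero to multiples of $\delta$, and round each $\tau_a$ down to a power of two. This changes only constants, so all the linear programs can be given rational data of polynomial size. Since $1/\eta\le2^{O(J^3)}$, the exponents in Theorems 1 and 2 are $2^{\mathrm{poly}(1/\epsilon)}$.

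### 5.6 Regret in polynomial time

Let $\gamma_n$ be the maximum of $\frac12\ln\det(I+K)$ over all $n$-tuples of permutations.

**Corollary 7.** *Fix $\epsilon\in(0,1)$. Suppose $\|f\|_{\mathcal H}\le1$ for a Mallows kernel with any $l>0$, and that evaluations have independent $\mathcal N(0,1)$ noise. For every $n$, an algorithm using $O((nd\log d)^2/\epsilon^2)$ evaluations and time $(dn)^{O_\epsilon(1)}$ returns $\hat\pi$ such that, with probability at least $0.9$,*
$$f(\hat\pi)-\min f\le\epsilon+5\sqrt{\gamma_n/n}.$$

**Proof.** Use the posterior formulas with $\sigma_0=1$. For any $n$ points, the successive posterior variances satisfy $\sum_t\sigma_{t-1}^2(\pi_t)\le2\gamma_n/\ln2\le3\gamma_n$ (Srinivas et al. 2010).

Take the points independent and uniform. By invariance of the kernel, $\mathbb E\sigma_t^2(\pi)$ does not depend on $\pi$. It is also nonincreasing in $t$, so $\mathbb E\sigma_n^2(\pi)\le3\gamma_n/n$.

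Draw $\lceil\log_2(30\,d!)\rceil$ such batches, with $T$ points in total. For a given $\pi$, each batch alone gives $\sigma^2(\pi)\le6\gamma_n/n$ with probability at least $1/2$. Their union therefore gives this bound for all $\pi$ with probability at least $29/30$.

Evaluate each point $\lceil120T/\epsilon^2\rceil$ times, and compute $\mu$ from the averages. Let $\mu_0$ be the same expression with exact values of $f$. The standard ridge regression bounds are $\|\mu_0\|_{\mathcal H}\le1$ and $|f-\mu_0|\le\sigma$. Since $\operatorname{tr}(AKA)\le T/4$, we have $\mathbb E\|\mu-\mu_0\|_{\mathcal H}^2\le\epsilon^2/480$. Thus $\|\mu-\mu_0\|_{\mathcal H}\le\epsilon/4$ with probability at least $29/30$.

Minimize $\mu$ using Theorem 1 with accuracy $\epsilon/4$. The regret is at most $2(\sqrt{6\gamma_n/n}+\epsilon/4)+\epsilon/2$. ∎

## 6 Hardness Results

**Theorem 8.** *There is a constant $\epsilon_0>0$ for which each of the following is NP-hard, for Mallows posteriors with noiseless data:*

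*(a) estimating $\min\mu$ to within $d^{-8}\|\mu\|_{\mathcal H}$;*

*(b) estimating $\min\mu$ to within $\epsilon_0\max|\mu|$;*

*(c) estimating $\max\mathrm{EI}$ to within $\epsilon_0$, even when $\mu\equiv0$.*

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the running time in Theorem 1 therefore cannot be polynomial in $1/\epsilon$. Nor can the RKHS norm be replaced by the maximum norm, or $D^{1/4}$ by a constant.

**Proof of (a) and (b).** Take a digraph on $[d]$ with arc set $E$. For each arc $e$, choose $\pi_e$ and $\pi_e'$ that differ only on that pair, with $e$ pointing forward in $\pi_e$. Put $l=d^{-5}$ and
$$\mu=l^{-1}\sum_{e\in E}\big(k(\cdot,\pi'_e)-k(\cdot,\pi_e)\big).$$
This function is the posterior mean given its own values at these points. It satisfies $\|\mu\|_{\mathcal H}\le2d^7$ and
$$\mu(\pi)=|E|-2\,\#\{\text{forward arcs in }\pi\}+O(1/d).$$
Maximum acyclic subgraph is APX-hard (Papadimitriou and Yannakakis 1991, with the PCP theorem), and its optimum is at least $|E|/2$. Both claims follow. ∎

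**Proof of (c).** We use Lemma 3.2 of Spielman and Zhang (2022), which builds on Guruswami (2004). Let $Q$ be a 0/1 matrix with $n$ columns, four ones in each row, and at most three ones in each column. For some constant $\gamma_0>0$, it is NP-hard to distinguish the following cases.

- YES: $Qs^*=0$ for some $s^*\in\{\pm1\}^n$.
- NO: for every $s\in\{\pm1\}^n$, at least a fraction $\gamma_0$ of the entries of $Qs$ are nonzero.

Delete zero columns, so that there are at least $n/4$ rows. Put $P=I-Q^\top Q/12$, which satisfies $0\preceq P\preceq I$. In the NO case, sign vectors have $\|Qs\|^2\ge\gamma_0n$. By convexity,
$$\|Ps\|\le(1-\gamma_0/24)\sqrt n\qquad\text{for all }s\in[-1,1]^n. \tag{6.1}$$

*Construction.* The objects are the *variables* $1,\dots,n$ and $m=4bn$ further *markers*, where $b$ is a large constant. Put $l=\lambda/d^2$ for a small constant $\lambda\le1$. Let $\pi_0$ place variable $v$ after exactly $m/2+v$ markers. Write $\xi(\pi)=x(\pi)-x(\pi_0)$, and define the linear map
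$$s(\xi)_v=\frac2m\sum_{i\text{ marker}}\xi_{vi}.$$
For a permutation, each entry of $s$ is within $1/(2b)$ of $[-1,1]$.

We observe the value 0 at the following points.

1. Every permutation obtained from $\pi_0$ by at most three transpositions of markers. These have $s=0$.
2. For each row $Q_e$, the permutation that moves its four variables to the right past $m/4$ markers each. Its vector $\xi_e$ has $s(\xi_e)=Q_e^\top/2$.

There are polynomially many data points, and each has $\|\xi\|^2=O(d)$. Moreover $\mu\equiv0$ and $y^*=0$, so EI is a constant multiple of $\sigma$.

Let $\Psi(\xi)=e^{l\|\xi\|^2}\Phi_l(\xi)$, and let $\mathcal W$ be the span of $\Psi$ over the data. Then
$$\sigma(\pi)=e^{-l\|\xi(\pi)\|^2}\operatorname{dist}\big(\Psi(\xi(\pi)),\mathcal W\big).$$
Put $U=\frac12\sqrt{2lmn}=\sqrt{2b\lambda}/(4b+1)$.

*YES case.* The functional $\xi\mapsto\frac12\sqrt{m/n}\,\langle s^*,s(\xi)\rangle$ has norm 1 and vanishes on the data. It thus defines a unit vector of degree one that is orthogonal to $\mathcal W$. Place the variables with $s^*_v=-1$ first and those with $s^*_v=1$ last. Testing against this unit vector gives
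$$\max\sigma\ge e^{-\lambda}(1-1/b)\,U. \tag{6.2}$$

*NO case.* Call $\zeta$ *cheap* if $\zeta=\sum_a\theta_a(\xi_a-\xi_a')$ for data vectors $\xi_a,\xi_a'$, and every coordinate of $\sum_a|\theta_a|\,|\xi_a-\xi'_a|$ is $O(1)$. The vector $\sum_a\theta_a(\Psi(\xi_a)-\Psi(\xi'_a))$ lies in $\mathcal W$. Its part of degree zero vanishes, and its part of degree one is $\sqrt{2l}\,\zeta$.

We claim that its remaining part has norm $O(d^{-1/2})$. Telescope $\xi_a^{\otimes j}-\xi_a'^{\otimes j}$ into $j$ terms. Each term has one factor $\xi_a-\xi_a'$ and $j-1$ factors of norm $O(\sqrt d)$. Fix a coordinate of the distinguished factor and apply the triangle inequality over $a$. Summing squares over the $N$ coordinates bounds the part of degree $j$ by
$$\frac{j\,(2l)^{j/2}}{\sqrt{j!}}\cdot O(\sqrt N)\cdot O(\sqrt d)^{\,j-1}.$$
The sum over $j\ge2$ is $O(d^{-1/2})$, as claimed.

Now fix $\pi$, and write $\xi=\xi(\pi)$ and $s=s(\xi)$. We have $\Psi(0)\in\mathcal W$, and the part of $\Psi(\xi)$ of degree at least two has norm at most $\lambda$. So every cheap $\zeta$ satisfies
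$$\sigma(\pi)\le\sqrt{2l}\,\|\xi-\zeta\|+\lambda+O(d^{-1/2}). \tag{6.3}$$

The vector $\zeta_1=\frac16\sum_e(Qs)_e\,\xi_e$ is cheap, because each variable occurs in at most three rows. It satisfies $s(\xi-\zeta_1)=Ps$. Split $\xi-\zeta_1$ into three parts:

- the vector equal to $(Ps)_v/2$ on each variable–marker pair $(v,i)$, which has norm $\frac12\sqrt m\,\|Ps\|$;
- the entries on pairs of variables, which have norm $O(n)$;
- a remainder $\zeta_2$ with bounded entries, which vanishes on pairs of variables and has $s(\zeta_2)=0$.

We show that $\zeta_2$ is cheap. Two transpositions put any markers $i,j$ immediately before and after $v$, and a third exchanges them. The resulting difference of data vectors is $\mathbf e_{vi}-\mathbf e_{vj}\pm\mathbf e_{ij}$, where $\mathbf e$ denotes a coordinate vector. Give it the coefficient $(\zeta_2)_{vi}/m$ and sum over $v$ and $i\ne j$. Since $s(\zeta_2)=0$, this reproduces all variable–marker entries, with total absolute weight $O(1)$ on each coordinate. Each marker–marker entry can then be corrected separately, because exchanging $i$ and $j$ in the first two positions gives the difference $\pm\mathbf e_{ij}$.

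Use $\zeta=\zeta_1+\zeta_2$ in (6.3), and apply (6.1):
$$\max\sigma\le\big(1-\gamma_0/24+O(b^{-1/2})\big)U+\lambda+O(d^{-1/2}). \tag{6.4}$$
Recall that $U$ has order $\sqrt{\lambda/b}$. Choose $b$ large and then $\lambda$ small. For all large $n$, the bounds (6.2) and (6.4) are separated by a positive constant. ∎

## 7 Conclusions

Passing from the Kendall kernel to the universal Mallows kernel does not cost polynomial-time approximability. At every length scale, the posterior mean can be optimized to any fixed accuracy relative to its RKHS norm. The posterior variance is a separate source of difficulty: it makes EI hard to approximate even when the mean is zero. Uniform exploration avoids that difficulty at a polynomial cost in evaluations. It remains open whether the running time can be reduced to $g(\epsilon)\,\mathrm{poly}(d,T)$, and whether the number of evaluations in Corollary 7 can be made nearly linear in $n$.

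## References

- Alvin, Y. H. Y.; Chakraborty, D. 2023. Approximate maximum rank aggregation: beyond the worst-case. *FSTTCS*.
- Arora, S. 1998. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *J. ACM*.
- Arora, S.; Frieze, A.; Kaplan, H. 2002. A new rounding procedure for the assignment problem with applications to dense graph arrangement problems. *Math. Programming*.
- Arora, S.; Karger, D.; Karpinski, M. 1999. Polynomial time approximation schemes for dense instances of NP-hard problems. *JCSS*.
- Bakshi, A.; Bostanci, J.; Kretschmer, W.; Landau, Z.; Li, J.; Liu, A.; O'Donnell, R.; Tang, E. 2024. Learning the closest product state. arXiv:2411.04283.
- Coppersmith, D.; Fleischer, L.; Rudra, A. 2010. Ordering by weighted number of wins gives a good ranking for weighted tournaments. *ACM Trans. Algorithms*.
- Deshwal, A.; Belakaria, S.; Doppa, J. R.; Kim, D. H. 2022. Bayesian optimization over permutation spaces. *AAAI*. arXiv:2112.01049.
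- Diaconis, P.; Graham, R. 1977. Spearman's footrule as a measure of disarray. *JRSS B*.
- Fernandez de la Vega, W.; Kannan, R.; Karpinski, M.; Vempala, S. 2005. Tensor decomposition and approximation schemes for constraint satisfaction problems. *STOC*.
- Frieze, A.; Kannan, R. 1999. Quick approximation to matrices and applications. *Combinatorica*.
- Guruswami, V. 2004. Inapproximability results for set splitting and satisfiability problems with no mixed clauses. *Algorithmica*.
- Jiao, Y.; Vert, J.-P. 2015. The Kendall and Mallows kernels for permutations. *ICML*.
- Kenyon-Mathieu, C.; Schudy, W. 2007. How to rank with few errors. *STOC*.
- Li, M.; Ma, B.; Wang, L. 2002. On the closest string and substring problems. *J. ACM*.
- Mania, H.; Ramdas, A.; Wainwright, M.; Jordan, M.; Recht, B. 2018. On kernel methods for covariates that are rankings. *Electron. J. Stat.*
- Oh, C.; Bondesan, R.; Gavves, E.; Welling, M. 2022. Batch Bayesian optimization on permutations using the acquisition weighted kernel. arXiv:2102.13382.
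- Papadimitriou, C.; Yannakakis, M. 1991. Optimization, approximation, and complexity classes. *JCSS*.
- Spielman, D.; Zhang, P. 2022. Hardness results for Weaver's discrepancy problem. arXiv:2205.01482.
- Srinivas, N.; Krause, A.; Kakade, S.; Seeger, M. 2010. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*.
- Wilson, J.; Hutter, F.; Deisenroth, M. 2018. Maximizing acquisition functions for Bayesian optimization. arXiv:1805.10196.
- Xie, Y.; Zhang, S.; Paulson, J.; Tsay, C. 2024. Global optimization of Gaussian process acquisition functions using a piecewise-linear kernel approximation. arXiv:2410.16893.
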